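\documentclass[11pt]{article}

\usepackage{times,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\EXT}{\operatorname{EXT}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}

\title{A Counting Proof of the Vertex Bound for Polyhedra
with $0,1$-Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elbassioni, Lotker and Seidel used polarity and volumes to show that
$\{x\in\RR^d : Ax\le b\}$ has at most $d!$ vertices when $A$ is a
$0,1$-matrix and $b$ is real. We obtain their theorem from a single
injection between finite sets.
\end{abstract}

\section{Introduction}

Write $\EXT(P)$ for the vertex set of a polyhedron $P$. This note gives an
elementary proof of the following theorem of Elbassioni, Lotker and
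Seidel~\cite{ELS}.

\begin{theorem}\label{t-main}
If $P=\{x\in\RR^d : Ax\le b\}$ with $A\in\{0,1\}^{m\times d}$ and
$b\in\RR^m$, then $|\EXT(P)|\le d!$.
\end{theorem}

As they point out, the sum of the permutahedron and the nonpositive orthant
attains the bound. The same bound was found by Derks and Kuipers~\cite{DK}
for cores of $d$-player games, and by Wallner~\cite{W} for the polytopes
defined by coherent interval probabilities on $d$ points.

The proof in \cite{ELS} translates and truncates $P$, passes to the polar,
and obtains a lattice polytope in the unit cube for each vertex of $P$.
These polytopes have disjoint interiors and volume at least $1/d!$ each.
One can shorten this by working with the normal cones of $P$, as Bludov et
al.~\cite{B+} do for a related bound. That route still uses the
disjointness of the interiors of the cones, the formula $|\det|/d!$ for the
volume of a simplex, the integrality of the determinant, and the additivity
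of volume.

Here we count objective functions instead. Each vertex is the unique optimum
for at least $\binom nd$ of the $(n+1)^d$ objective vectors in
$\{0,\ldots,n\}^d$, and the theorem follows by letting $n$ grow. No polars,
interiors, determinants or volumes are needed.

The argument is a discrete counterpart of the packing in \cite{ELS}: after
division by $n$, our objective vectors lie in the polytopes used there.
Trading volumes for counts of lattice points is familiar from Ehrhart
theory~\cite{BR}, and adding up tight constraints is the textbook way to
make a vertex the unique optimum~\cite[Section~2.2]{BT}. A different count
of integer normal vectors was used by Fleiner, Kaibel and Rote~\cite{FKR}
to bound the number of facets of a $0,1$-polytope.

Section~\ref{s2} recalls two elementary facts, and Section~\ref{s3} carries
out the count.

\section{Preliminaries}\label{s2}

The first fact is often taken as the definition of a vertex.

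\begin{observation}\label{o-basis}
For each vertex $v$ of $P=\{x\in\RR^d : Ax\le b\}$ there is a subsystem
$A_vx\le b_v$ of $d$ inequalities such that $A_v$ is invertible and
$A_vv=b_v$.
\end{observation}

\begin{proof}
Otherwise some $y\ne0$ is orthogonal to all rows that are tight at $v$.
Then $v\pm\varepsilon y\in P$ for small $\varepsilon>0$, so $v$ is not a
vertex.
\end{proof}

\begin{observation}\label{o-count}
The set
$\Lambda_n=\{\lambda\in\ZZ_{>0}^d : \lambda_1+\cdots+\lambda_d\le n\}$
has $\binom nd$ elements.
\end{observation}

\begin{proof}
Taking partial sums is a bijection from $\Lambda_n$ to the $d$-element
subsets of $\{1,\ldots,n\}$.
\end{proof}

\section{Proof of Theorem \ref{t-main}}\label{s3}

Fix $A_v$ and $b_v$ for each vertex $v$ as in Observation~\ref{o-basis},
and let $n\ge d$ be an integer. To a pair
$(v,\lambda)\in\EXT(P)\times\Lambda_n$ assign the row vector
$$
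c=\lambda^TA_v .
$$
It is a sum of at most $n$ rows of $A$, with repetitions allowed, so
$c\in\{0,\ldots,n\}^d$. For every $x\in P$,
$$
cv-cx=\lambda^T(b_v-A_vx)\ge0 .
$$
Since all $\lambda_i$ are positive, equality forces $A_vx=b_v$, that is,
$x=v$. Thus $c$ determines $v$, as the unique maximizer of $cx$ over $P$,
and then it determines $\lambda^T=cA_v^{-1}$. The assignment is therefore
injective, and Observation~\ref{o-count} gives
$$
|\EXT(P)|\;\le\;\frac{(n+1)^d}{\binom nd}
\;=\;d!\cdot\frac{(n+1)^d}{n(n-1)\cdots(n-d+1)} .
$$
The right-hand side tends to $d!$ as $n\to\infty$. \hfill$\Box$

\bigskip

The hypothesis on $A$ served only to limit the number of possible vectors
$c$, so other integer matrices can be treated in the same way. If the
entries are integers of absolute value at most $K\in\ZZ_{>0}$, there are at
most $(2Kn+1)^d$ possibilities for $c$, and hence at most $(2K)^d\,d!$
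vertices. If the entries are nonnegative integers and every row sum is at
most $C\in\ZZ_{>0}$, there are at most $\binom{Cn+d}{d}$ possibilities, and
hence at most $C^d$ vertices. Both bounds also follow from the volume
method of \cite{ELS}.

\begin{thebibliography}{9}

\bibitem{BR}
Matthias Beck and Sinai Robins,
{\it Computing the Continuous Discretely}, Springer, 2007.

\bibitem{BT}
Dimitris Bertsimas and John N. Tsitsiklis,
{\it Introduction to Linear Optimization}, Athena Scientific, 1997.

\bibitem{B+}
Mikhail Bludov, Dmitry Gribanov, Maxim Klimenko, Andrey Kupavskii, Zsolt
L\'angi, Vsevolod Voronov and Alexander Rogozin,
On the vertices of Delta-modular polyhedra, arXiv:2506.12774.

\bibitem{DK}
Jean Derks and Jeroen Kuipers,
On the number of extreme points of the core of a transferable utility game,
in {\it Chapters in Game Theory}, Kluwer, 2002, 83--97.

\bibitem{ELS}
Khaled Elbassioni, Zvi Lotker and Raimund Seidel,
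Upper bound on the number of vertices of polyhedra with $0,1$-constraint
matrices, arXiv:cs/0507038 (2005); journal version in
{\it Information Processing Letters} 100 (2006), 69--71.

\bibitem{FKR}
Tam\'as Fleiner, Volker Kaibel and G\"unter Rote,
Upper bounds on the maximal number of facets of 0/1-polytopes,
{\it European Journal of Combinatorics} 21 (2000), 121--130.

\bibitem{W}
Anton Wallner,
Maximal number of vertices of polytopes defined by F-probabilities,
in {\it Proceedings of the 4th International Symposium on Imprecise
Probabilities and Their Applications}, Pittsburgh, 2005.

\end{thebibliography}

\end{document}
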